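# Exact density conditions for Stampacchia and Minty type variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existence theorems for densely pseudomonotone maps assume pseudomonotonicity at the points of a segment-dense subset $C_0$ of a compact convex set $C$. We ask which subsets can play this role. Suppose that $C$ has a core point and dimension at least two, and consider convex lower semicontinuous bifunctions that have the upper sign property and are quasimonotone at the points of $C_0$. All the corresponding equilibrium problems are solvable if and only if $C_0$ meets every homothet $(1-\varepsilon)p+\varepsilon C$, $p\in C$, $0<\varepsilon\le1$. On a weakly compact convex body in a Banach space of dimension at least two, Luc's existence theorem holds exactly for the norm-dense sets, countable ones included. It holds for all norm-dense subsets of a weakly compact convex set if and only if that set has nonempty interior in its closed affine hull. Minty problems, and implicit problems with two-variable maps in separable Banach spaces, require stronger conditions, which we also determine.

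*MSC:* 49J40; 49J53; 47H05

*Keywords:* Stampacchia (Minty) variational inequalities; Segment-dense sets; Homothetically dense sets; Dense pseudomonotonicity; Baire category

## 1. Introduction and formulations

Let $Y$ be a real Hausdorff locally convex space with topological dual $X$, and let $C\subseteq Y$ be nonempty, compact and convex. A multivalued map $T:C\to2^X$ with nonempty weak$^*$ compact values gives rise to the *Stampacchia* and *Minty variational inequality problems*:

$$\text{(SVIP)}\qquad\begin{cases}\text{Find }\bar u\in C\text{ such that}\\ \sup\langle T(\bar u),v-\bar u\rangle\ge0\quad\text{for all }v\in C,\end{cases}$$

$$\text{(MVIP)}\qquad\begin{cases}\text{Find }\bar u\in C\text{ such that}\\ \inf\langle T(v),v-\bar u\rangle\ge0\quad\text{for all }v\in C.\end{cases}$$

For $g:C\times C\to\mathbb R$, the *equilibrium problem* is

$$\text{(EP)}\qquad\begin{cases}\text{Find }\bar u\in C\text{ such that}\\ g(\bar u,v)\ge0\quad\text{for all }v\in C.\end{cases}$$

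It becomes (SVIP) when $g$ is
$$g_T(u,v):=\sup\langle T(u),v-u\rangle .$$

Finally, a two-variable map $T:C\times C\to2^X$ and a function $f:X\times C\times C\to\mathbb R$ define the *Stampacchia type implicit problem*

$$\text{(SIVIP)}\qquad\begin{cases}\text{Find }\bar u\in C\text{ such that}\\ \sup f(T(\bar u,\bar u),v,\bar u)\ge0\quad\text{for all }v\in C.\end{cases}$$

A set $C_0\subseteq C$ is *segment-dense* if every $u\in C$ is a cluster point of $[u,u_0]\cap C_0$ for some $u_0\in C_0$. Luc [15] proved that, for such a set, (SVIP) is solvable for every hemicontinuous $A:C\to X$ satisfying
$$\langle A(u),v-u\rangle\ge0\ \Longrightarrow\ \langle A(v),v-u\rangle\ge0\qquad\text{for all }u\in C,\ v\in C_0. \tag{1.1}$$
We call $C_0\subseteq C$ a *Luc set* if this conclusion holds for it. Lin et al. [13] combined Luc's idea with the two-variable maps of Kassay and Kolumbán [10] and treated multivalued, implicit and Minty type problems. Both [13] and [15] exhibit dense sets that are not segment-dense. Those examples separate the two definitions, but they do not tell us whether the existence theorems fail for such sets. Our question is: *for which sets $C_0$ are these theorems true?*

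Later work has gone in two directions. Aussel and Hadjisavvas [1] solved (SVIP) for upper sign-continuous maps that are quasimonotone on the whole of $C$; see [3,5] for (EP). László and Viorel [11,12] and Jafari et al. [9] placed hypotheses on self segment-dense and locally segment-dense sets, which contain further points between any two of their points. In [11] it is also shown that a weakly dense set does not suffice for Ky Fan's inequality. A dense set with no three collinear points is covered by none of these results.

In Section 3, we introduce homothetically dense sets. We prove that quasimonotonicity at the points of such a set, together with the upper sign property, suffices for (EP) if $C$ has a core point, and for (SVIP) if $C$ has an inner point. For sets with an inner point, in particular for metrizable $C$, this contains the theorems of [1,15] on compact sets. In Section 4, we show that homothetic density is necessary for (EP) when $\dim C\ge2$, and that neither assumption on $C$ can be weakened. It follows that the Luc sets of a weakly compact convex body in a Banach space of dimension at least two are exactly its norm-dense subsets. In Section 5, we find the exact conditions for (MVIP) and, in separable Banach spaces, for (SIVIP). They lie strictly between segment-density and homothetic density. In particular, the existence theorem of Section 3 applies in situations where no Minty solution exists.

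## 2. Preliminaries

Throughout, $Y$, $X$ and $C$ are as above, $C_0\subseteq C$, and $t_+=\max\{t,0\}$. When $Y$ is a Banach space, $C$ is weakly compact and carries the weak topology, while interiors of convex sets refer to the norm. A map $A:C\to X$ is *hemicontinuous* if it is weak$^*$ continuous on each segment of $C$.

**Definition 2.1.** A *bifunction* is a function $g:C\times C\to\mathbb R$ such that $g(u,u)=0$ and $g(u,\cdot)$ is convex and lower semicontinuous for every $u\in C$. It is said to be

(a) *monotone at* $v$ if $g(u,v)+g(v,u)\le0$ for all $u\in C$;

(b) *pseudomonotone at* $v$ if, for all $u\in C$, $g(u,v)\ge0$ implies $g(v,u)\le0$;

(c) *quasimonotone at* $v$ if, for all $u\in C$, $g(u,v)>0$ implies $g(v,u)\le0$;

(d) *hemicontinuous* if every $g(\cdot,v)$ is continuous on segments.

It has the *upper sign property* (cf. [5]) if, for all $u,v\in C$,
$$g(u+t(v-u),u)\le0\ \text{ for all }t\in(0,1)\quad\Longrightarrow\quad g(u,v)\ge0 .$$

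Clearly (a) implies (b), and (b) implies (c). We apply the terms (a)–(c) to $T:C\to 2^X$ through the bifunction $g_T$. Pseudomonotonicity at all points of $C_0$ is then the implication in the definition of weak dense pseudomonotonicity [13, Definition 4.1], and it is (1.1) for single-valued maps. The upper sign property of $g_T$ is the upper sign-continuity of $T$ used in [1].

**Definition 2.2.** A point $q\in C$ is

(a) a *core point* if for every $w\in C$ there are $w'\in C$ and $\tau\in(0,1)$ with $q=\tau w+(1-\tau)w'$;

(b) an *inner point* [7] if every $x\in X$ that attains its maximum over $C$ at $q$ is constant on $C$.

Core points are inner points. Finite-dimensional sets and centrally symmetric sets have core points. If $(k_n)_{n\ge1}$ is dense in $C$, then $\sum2^{-n}k_n$ is an inner point, so every metrizable $C$ has one.

**Theorem 2.1** (Fan [6]). *Let $C_0\ne\emptyset$ and let $M(v)\subseteq C$ be closed for each $v\in C_0$. If $\operatorname{co}\{v_1,\dots,v_n\}\subseteq\bigcup_iM(v_i)$ for all $v_1,\dots,v_n\in C_0$, then $\bigcap_{v\in C_0}M(v)\neq\emptyset$.*

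**Lemma 2.1** (Berge [2]). *Let $S$ be a multivalued map with nonempty compact values between Hausdorff spaces, and let $\phi$ be a jointly continuous real function. If $S$ is upper (lower) semicontinuous, then so is $t\mapsto\max_{x\in S(t)}\phi(x,t)$.*

Thus, if $T$ is weak$^*$ upper (lower) semicontinuous on segments, then each $g_T(\cdot,v)$ is upper (lower) semicontinuous on segments.

**Lemma 2.2.** *A bifunction $g$ has the upper sign property if each $g(\cdot,v)$ is upper semicontinuous on segments.*

**Proof.** For $u_t=u+t(v-u)$ we have $0\le(1-t)g(u_t,u)+tg(u_t,v)$. Hence $g(u_t,u)\le0$ gives $g(u_t,v)\ge0$. Let $t\to0$. □

We shall also use the following known results.

**Theorem 2.2.**

(a) (Bishop and Phelps [4]) *The support points of a closed convex set in a real Banach space are norm-dense in its boundary.*

(b) (Lindenstrauss [14]) *A reflexive Banach space has an equivalent Gâteaux smooth norm. The duality map of such a norm is single-valued and norm-to-weak continuous.*

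(c) (See [8]) *The algebraic dimension of an infinite-dimensional Banach space equals its cardinality.*

(d) (Sierpiński [16]) *A separately continuous real function on an open square is zero if it vanishes on a dense subset.*

Recall also that a finite convex lower semicontinuous function is continuous on every segment.

## 3. Existence of solutions of (EP) and (SVIP)

**Definition 3.1.** A *homothet* of $C$ is a set
$$H(p,\varepsilon)=(1-\varepsilon)p+\varepsilon C,\qquad p\in C,\quad 0<\varepsilon\le1 .$$
The set $C_0$ is *homothetically dense* if it meets every homothet of $C$.

**Lemma 3.1.** *Let $p\in C$ and $0<\varepsilon\le1$.*

(a) *If $H$ is a homothet, then so is $(1-\varepsilon)p+\varepsilon H$.*

(b) *Every neighbourhood of $p$ in $C$ contains $H(p,\delta)$ for all small $\delta$. In a Banach space this also holds for norm neighbourhoods.*

(c) *If $q$ is a core (inner) point, then so is $(1-\varepsilon)p+\varepsilon q$.*

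**Proof.** Part (a) is a direct computation, and (b) holds because $C$ is bounded. For core points, (c) follows by substituting $q=\tau w+(1-\tau)w'$. For inner points, a functional that is maximal at $(1-\varepsilon)p+\varepsilon q$ is also maximal at $q$. □

**Example 3.1.** (a) Let $Y$ be a Banach space and let $C$ have nonempty interior in its closed affine hull. Then $C$ has a core point, and every homothet has nonempty interior in that hull. So homothetic density is the same as norm density.

(b) The set $C=\{u\in L^2(0,1):0\le u\le1\}$ has empty interior, but the constant $1/2$ is a core point. Its homothets are balls of $L^\infty(0,1)$. The simple functions in $C$ form a homothetically dense set. The continuous ones do not, since they miss $H(\mathbf 1_{(0,1/2)},1/4)$.

We come to the main existence result.

**Theorem 3.1.** *Let $C_0$ be homothetically dense, and let $g$ be a bifunction with the upper sign property that is quasimonotone at every point of $C_0$. Assume one of the following conditions:*

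(i) *$C$ has a core point.*

(ii) *$C$ has an inner point, and $g=g_T$ for a map $T$ with nonempty weak$^*$ compact values.*

*Then* (EP) *has a solution.*

**Proof.** Suppose that there is no solution. The argument has three parts, of which the first follows [1].

(a) We show that there is $\bar u\in C$ with
$$g(v,\bar u)\le0\quad\text{for all }v\in C_0. \tag{3.1}$$
The sets $M(v)=\{u\in C:g(v,u)\le0\}$ are closed. Suppose that a convex combination $u$ of $v_1,\dots,v_n\in C_0$ belongs to the relatively open set $O=C\setminus\bigcup_iM(v_i)$. For $z\in O$ we have $g(v_i,z)>0$, so $g(z,v_i)\le0$ by quasimonotonicity at $v_i$. By convexity, $g(z,u)\le0$ for all $z\in O$.

Given $w\in C$, choose $s\in(0,1]$ with $[u,u+s(w-u)]\subseteq O$. The upper sign property yields
$$0\le g(u,u+s(w-u))\le s\,g(u,w).$$
So $u$ is a solution, contrary to our assumption. Hence Theorem 2.1 applies and gives (3.1).

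(b) We show that there is a homothet $D$ with
$$g(v,y)\le0\quad\text{for all }v\in C_0\cap D\text{ and }y\in D. \tag{3.2}$$
Since $\bar u$ is not a solution, $g(\bar u,w)<0$ for some $w\in C$. For $k\in C$ and integers $j\ge1$, put $k_j=(1-1/j)w+k/j$. For $m\ge2$, let $E_{j,m}$ be the set of those $k\in C$ for which there exists $t\in[1/m,1)$ such that the point $z=\bar u+t(k_j-\bar u)$ satisfies
$$g(z,v)>0\quad\text{for all }v\in H(\bar u,1/m). \tag{3.3}$$

These sets cover $C$. Indeed, given $k$, convexity gives $g(\bar u,k_j)<0$ for some $j$. By the upper sign property, $g(z,\bar u)>0$ for some $z=\bar u+t(k_j-\bar u)$ with $t\in(0,1)$. By the lower semicontinuity of $g(z,\cdot)$ and Lemma 3.1(b), (3.3) holds for all large $m$.

A compact Hausdorff space is a Baire space. Therefore the closure of some $E_{j,m}$ contains a nonempty open subset of $C$, and hence a homothet $H$. Fix these $j$ and $m$, and put
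$$\Lambda k=\bar u+\frac1m(k_j-\bar u),\qquad D=\Lambda(H).$$
By Lemma 3.1(a), $D$ is a homothet. Moreover, $D\subseteq H(\bar u,1/m)$.

Let $v\in C_0\cap D$ and $k\in E_{j,m}$, and take $z$ as in (3.3). Quasimonotonicity at $v$ gives $g(v,z)\le0$. Since $\Lambda k\in[\bar u,z]$, convexity and (3.1) give $g(v,\Lambda k)\le0$. By lower semicontinuity, this holds for all $k$ in the closure of $E_{j,m}$, and so for all $k\in H$. This proves (3.2).

(c) Write $D=H(p,\varepsilon)$. Let $q$ be a core point in case (i) and an inner point in case (ii). By homothetic density, there is
$$v\in C_0\cap\Big[\Big(1-\frac\varepsilon2\Big)p+\frac\varepsilon4\,q+\frac\varepsilon4\,C\Big].$$
By Lemma 3.1(c), $v$ is a core point in case (i) and an inner point in case (ii).

For $y\in C$, put $\hat y=v+\frac\varepsilon2(y-v)$. This is a convex combination of points of $C$ in which $p$ has weight $(1-\varepsilon/2)^2\ge1-\varepsilon$. Hence $\hat y\in D$, and (3.2) gives
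$$g(v,\hat y)\le0\quad\text{for all }y\in C. \tag{3.4}$$

In case (i), given $y\in C$, write $v=\tau y+(1-\tau)z$ with $z\in C$ and $\tau\in(0,1)$. Then also $v=\tau\hat y+(1-\tau)\hat z$, so
$$0\le\tau g(v,\hat y)+(1-\tau)g(v,\hat z)\le\tau g(v,\hat y)\le\frac{\tau\varepsilon}2\,g(v,y).$$

In case (ii), (3.4) says that every $x\in T(v)$ attains its maximum over $C$ at $v$. Every such $x$ is then constant on $C$, and $g(v,\cdot)=0$.

In both cases $v$ is a solution, which is a contradiction. □

On sets with interior, compactness can be replaced by a standard coercivity condition (cf. [3]). Here Definition 2.1 is read with $K$ in place of $C$.

**Corollary 3.1.** *Let $K$ be a closed convex set with nonempty interior in a reflexive Banach space. Let $g$ be a bifunction on $K$ that has the upper sign property and is quasimonotone at each point of a norm-dense set $K_0\subseteq K$. Assume that there is $r>0$ such that, for every $u\in K$ with $\|u\|>r$, some $z\in K$ satisfies $\|z\|<\|u\|$ and $g(u,z)\le0$. Then* (EP) *has a solution on $K$.*

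**Proof.** Choose $R>r$ so large that $C=\{u\in K:\|u\|\le R\}$ has nonempty interior. Then $K_0\cap C$ is norm-dense in $C$, and Theorem 3.1 gives a solution $\bar u$ on $C$. There is $z\in K$ with $\|z\|<R$ and $g(\bar u,z)\le0$: take $z=\bar u$ if $\|\bar u\|<R$, and use coercivity otherwise. The convex function $g(\bar u,\cdot)$ has a local minimum on $K$ at $z$, with value $0$. Hence it is nonnegative on $K$. □

**Remark 3.1.** If $\dim C\ge2$, no countable set is segment-dense, because countably many lines cannot cover $C$. In a separable reflexive space, Corollary 3.1 needs quasimonotonicity at countably many points only. Likewise, on a ball of $W_0^{1,p}(\Omega)$, $1<p<\infty$, it is enough to verify (1.1) for smooth $v$.

## 4. Nonexistence of solutions of (EP) and (SVIP)

Our constructions start from a variant of the classical Genocchi–Peano function, which is continuous on lines but not continuous. We denote the Euclidean norm by $|\cdot|$.

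**Lemma 4.1.** *There is a map $c:\mathbb R^2\to\mathbb R^2$ without fixed points that is continuous on every line, satisfies $|c|\le1$, and vanishes for $|x|\ge1$.*

**Proof.** Put $\theta(s,t)=(t-s^2)^2/(s^4+t^2)$ and $\theta(0,0)=1$. Then $0\le\theta\le2$, and $\theta$ is continuous off the origin. At the origin it tends to $1$ along every line. Define
$$\varphi(x)=\tfrac14(1-|x|)_+\,\theta(x),\qquad c(x)=(\varphi(x),\varphi(x)^2).$$
A fixed point must lie on the parabola $t=s^2$. But $c=0$ at the nonzero points of this parabola, while $c(0)\ne0$. □

**Theorem 4.1.** *Let $\dim C\ge2$, and suppose that $C_0$ is not homothetically dense. Then there is a hemicontinuous bifunction, monotone at every point of $C_0$, for which* (EP) *has no solution. If $Y$ is a Banach space and $\operatorname{int}C\ne\emptyset$, it can be chosen of the form $g_A$ with $A:C\to X$ hemicontinuous.*

**Proof.** (a) Let $C_0$ miss $H(p,\varepsilon)$, and let $q$ be the barycentre of a nondegenerate triangle in $C$. Then $C_0$ misses
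$$(1-\varepsilon)p+\varepsilon H(q,1/2)=H(p',\varepsilon/2),$$
and $p'$ is again the barycentre of a nondegenerate triangle in $C$. Translate so that $p'=0$, and let $\Pi$ be the plane of this triangle.

Let $\mu$ be the gauge of $(\varepsilon/8)C$. It is finite, sublinear and lower semicontinuous on the cone $\mathbb R_+C$, which contains $C+\Pi$. It vanishes only at $0$, and
$$\{\mu\le4\}\subseteq C\setminus C_0. \tag{4.1}$$

(b) Identify $\Pi$ linearly with $\mathbb R^2$ in such a way that $\mu\le1/2$ on the unit disc. Let $P:Y\to\Pi$ be a linear projection. Choose a continuous $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. With $c$ from Lemma 4.1, put
$$d(u)=\chi(\mu(u))\,c(Pu).$$
Then $d:C\to C\cap\Pi$ is continuous on segments, and $\mu(\pm d(u))\le1/2$. If $d(u)=u$, then $u\in\Pi$ and $\chi(\mu(u))=1$, so $c(u)=u$. Hence $d$ has no fixed point.

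Define the bifunction
$$g(u,v)=\mu(u-d(u))\,\big[\mu(v-d(u))-\mu(u-d(u))\big].$$
It is hemicontinuous, because $\mu$ is continuous on segments and
$$|\mu(y-e)-\mu(y-e')|\le\tfrac12|e-e'|\qquad\text{for }y\in C,\ e,e'\in\Pi .$$
Since $g(u,d(u))=-\mu(u-d(u))^2<0$, there is no solution.

(c) Let $v\in C_0$ and $u\in C$. By (4.1), $\mu(v)>4$ and $d(v)=0$. If $\mu(u)\ge1$, then
$$g(u,v)+g(v,u)=-(\mu(u)-\mu(v))^2\le0 .$$
If $\mu(u)<1$, then
$$g(u,v)+g(v,u)\le2(\mu(v)+1)+\mu(v)(1-\mu(v))<0 .$$
Thus $g$ is monotone at $v$.

(d) Under the additional assumptions, $Y$ is reflexive and $C\setminus C_0$ contains a ball. After a translation, Theorem 2.2(b) provides an equivalent smooth norm $\mu$ satisfying (4.1). Repeat (b) and (c) with this norm and any two-dimensional subspace $\Pi$.

Let $J$ be the duality map of $\mu$, and put $A(u)=J(u-d(u))$. Then $A$ is hemicontinuous. From $\langle Jy,z-y\rangle\le\mu(y)(\mu(z)-\mu(y))$ we obtain $g_A\le g$. So $g_A$ is also monotone at the points of $C_0$ and admits no solution. □

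Theorems 3.1 and 4.1, with Lemma 2.2 and Example 3.1(a), give the following two characterizations.

**Corollary 4.1.** *Let $C$ have a core point and let $\dim C\ge2$. The following statements are equivalent:*

(a) *$C_0$ is homothetically dense.*

(b) (EP) *is solvable for every bifunction with the upper sign property that is quasimonotone at each point of $C_0$.*

(c) (EP) *is solvable for every hemicontinuous bifunction that is monotone at each point of $C_0$.*

**Corollary 4.2.** *Let $C$ be a weakly compact convex set with nonempty interior in a Banach space of dimension at least two. Then $C_0$ is a Luc set if and only if it is norm-dense in $C$.*

The restriction on the dimension is needed: on a segment, hemicontinuity alone gives a solution of (SVIP).

We next show that the assumptions on $C$ in Theorem 3.1 are necessary.

**Lemma 4.2.** *Let $\dim C\ge2$ and let $C_0$ be linearly independent. Suppose that for each $y\in C_0$ there are $w_y\in C$ and a convex lower semicontinuous $\psi_y:C\to[-1,0]$ with $\psi_y(y)=0$ and $\psi_y(w_y)=-1$. Then* (EP) *has no solution for some hemicontinuous bifunction $g$ that is pseudomonotone at every point of $C_0$. If each $\psi_y$ is the restriction of a continuous affine function on $Y$, then one can take $g=g_A$ with $A$ hemicontinuous.*

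**Proof.** Choose a continuous affine map $L:Y\to\mathbb R^2$ such that $L(C)$ contains the disc $|x|\le2$. With $c$ from Lemma 4.1, put
$$h(x)=\frac{x-c(x)}{|x-c(x)|},\qquad g_0(u,v)=h(Lu)\cdot(Lv-Lu).$$
Then $g_0=g_{A_0}$ for a hemicontinuous map $A_0$, and $g_0\le M$ for some constant $M>0$. Note that $h(x)\cdot x\ge-1$ for every $x$. So, if $k_u\in C$ is chosen with $Lk_u=-2h(Lu)$, then $g_0(u,k_u)\le-1$. Fix $s\in(0,1)$ with $sM<1-s$.

Extend $C_0$ to an algebraic basis of $Y$, and let $\|\cdot\|_1$ be the sum of the absolute values of the coordinates. Define
$$\omega_y(u)=\big(1-\|u-y\|_1+\psi_y(u)/s\big)_+\qquad(y\in C_0,\ u\in C).$$
These functions take values in $[0,1]$, are continuous on segments, and satisfy $\omega_y(y)=1$. If $\omega_y(u)>0$, then $\|u-y\|_1<1$. Hence at most one of them is positive at a given point $u$, and the corresponding coordinate of $u$ is nonzero. It follows that all but finitely many of them vanish on a given segment. Therefore
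$$g(u,v)=\Big(1-\sum_y\omega_y(u)\Big)g_0(u,v)+\sum_y\omega_y(u)\big(\psi_y(v)-\psi_y(u)\big)$$
is a hemicontinuous bifunction. In the affine case it equals $g_A$ for a hemicontinuous $A$. For $y\in C_0$ we have $g(y,\cdot)=\psi_y\le0$, so $g$ is pseudomonotone at $y$.

If all $\omega_y(u)$ vanish, then $g(u,k_u)<0$. If $\omega_y(u)>0$, then $\psi_y(u)>-s$, and $v=(1-s)k_u+sw_y$ satisfies
$$g_0(u,v)\le-(1-s)+sM<0,\qquad\psi_y(v)\le-s<\psi_y(u).$$
Again $g(u,v)<0$. Thus no $u\in C$ is a solution. □

**Theorem 4.2.**

(a) *If $C$ has no core point, then* (EP) *has no solution for some hemicontinuous bifunction that is pseudomonotone at each point of a homothetically dense set.*

(b) *If $C$ has no inner point, then some homothetically dense set is not a Luc set.*

(c) *Let $Y$ be a Banach space. All norm-dense subsets of $C$ are Luc sets if and only if $C$ has nonempty interior in its closed affine hull.*

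**Proof.** In (a) and (b), $C$ is infinite-dimensional. Since $C-C$ is compact, convex and symmetric, its gauge makes $E=\operatorname{span}(C-C)$ a Banach space. Let $\kappa$ be the cardinality of $E$. There are at most $\kappa$ homothets, and we list them as $(H_\alpha)_{\alpha<\kappa}$. A subspace containing a homothet contains $E$, so it has dimension at least $\kappa$ by Theorem 2.2(c). We can therefore choose, recursively, $y_\alpha\in H_\alpha$ outside the span of the earlier points. The resulting set $C_0$ is linearly independent and homothetically dense. It remains to supply the functions required by Lemma 4.2.

(a) For $y\in C_0$, let $w_y$ be a point witnessing that $y$ is not a core point. Put
$$\psi_y(u)=-\max\{t\in[0,1]:u\in tw_y+(1-t)C\}.$$
The pairs $(u,t)$ occurring here form a compact convex set, so $\psi_y$ is convex and lower semicontinuous. Also $\psi_y(y)=0$ and $\psi_y(w_y)=-1$.

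(b) For $y\in C_0$, take $x\in X$ that is nonconstant on $C$ and maximal at $y$. A suitable positive multiple of $\langle x,\cdot-y\rangle$ serves as $\psi_y$.

(c) Sufficiency follows from Example 3.1(a) and Theorem 3.1. Suppose now that the interior is empty. Then $C$ is infinite-dimensional. By Theorem 2.2(a), applied in the closed affine hull, and the Hahn–Banach theorem, the points that are not inner are norm-dense in $C$.

Let $\kappa$ now be the norm density character of $C$, and let $(V_\alpha)_{\alpha<\kappa}$ be a base of nonempty open sets for the norm topology of $C$. Suppose that $y_\beta$, $\beta<\alpha$, have been chosen. Their closed span $N$ is finite-dimensional or has density character less than $\kappa$, so it does not contain $C-C$. Since $V_\alpha$ contains a homothet, the relatively open set $V_\alpha\setminus N$ is nonempty. Choose in it a point $y_\alpha$ that is not inner. We obtain a linearly independent norm-dense set, to which Lemma 4.2 applies as in (b). □

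**Remark 4.1.** Suppose that $C$ has an inner point but empty interior in its closed affine hull in a Banach space. Then homothetic density suffices for a Luc set and norm density does not. We do not claim a description of all Luc sets in this case.

## 5. Existence of solutions of (MVIP) and (SIVIP)

In this section $C$ has at least two points.

**Definition 5.1.** A set $W\subseteq C$ is *radially open* if its intersection with each segment of $C$ is open in that segment. The set $C_0$ is

(a) *radially dense* if it meets every nonempty radially open set;

(b) *determining* if every function $\varphi:C\to\mathbb R$ that is continuous on segments and vanishes on $C_0$ is identically zero.

**Proposition 5.1.** *The following implications hold, and none can be reversed in general:*
$$\text{segment-dense}\ \Rightarrow\ \text{radially dense}\ \Rightarrow\ \text{determining}\ \Rightarrow\ \text{homothetically dense}.$$

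**Proof.** The first implication is immediate. The second holds because $\{\varphi\ne0\}$ is radially open. For the third, suppose that $C_0$ misses $H(p,\varepsilon)$, and let $\mu$ be the gauge of $C-p$. Then $(\varepsilon-\mu(\cdot-p))_+$ is continuous on segments, vanishes on $C_0$, and is positive at $p$.

The rational points of $[0,1]^2$ (cf. [13, Example 3.1]) are not segment-dense, by Remark 3.1. They are radially dense: within a radially open set, a short horizontal move followed by a short vertical move leads to a rational point.

Next, choose inductively a countable dense subset of $[0,1]^2$ with no three collinear points. Its complement is nonempty and radially open. It is determining by Theorem 2.2(d), together with continuity along segments up to the boundary.

Finally, the kernel of a discontinuous linear functional on $\ell^2$ meets the closed unit ball in a norm-dense set that is not determining. □

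**Theorem 5.1.**

(a) (MVIP) *is solvable for every $T:C\to2^X$ that has nonempty weak$^*$ compact values, is weak$^*$ lower semicontinuous on segments and is pseudomonotone at each point of $C_0$, if and only if $C_0$ is radially dense.*

(b) *It is solvable for every single-valued map with these properties if and only if $C_0$ is determining.*

**Proof.** For sufficiency, consider the closed sets $M(v)=\{u\in C:g_T(v,u)\le0\}$, $v\in C_0$. If $u$ is a convex combination of $v_1,\dots,v_n\in C_0$, then $g_T(u,v_i)\ge0$ for some $i$, and so $u\in M(v_i)$. Theorem 2.1 gives $\bar u$ with $g_T(\cdot,\bar u)\le0$ on $C_0$. In case (a), the set $\{g_T(\cdot,\bar u)>0\}$ is radially open and misses $C_0$, so it is empty. In case (b), apply Definition 5.1(b) to $g_T(\cdot,\bar u)_+$. In both cases $\bar u$ solves (MVIP).

For necessity in (a), let $W$ be a nonempty radially open set missing $C_0$. In (b), let $W=\{\varphi\ne0\}$, where $\varphi$ shows that $C_0$ is not determining. Choose distinct $p,q\in W$, and then $\ell\in X$ and $\gamma\in\mathbb R$ with $\ell(p)<\gamma<\ell(q)$. Put $B(v)=(\gamma-\ell(v))\ell$.

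In case (a), let $T(v)=[0,B(v)]$ on $W$ and $T(v)=\{0\}$ elsewhere. In case (b), let $T(v)=\{\varphi(v)^2B(v)\}$. These maps have the required continuity. They vanish on $C_0$, so they are pseudomonotone at its points. The Minty inequalities at $p$ and $q$ would give $\ell(\bar u)\le\ell(p)$ and $\ell(\bar u)\ge\ell(q)$, which is impossible. □

**Remark 5.1.** By Theorem 5.1(b) and the last example in Proposition 5.1, there is a hemicontinuous map on the unit ball of $\ell^2$ to which Theorem 3.1 applies although (MVIP) has no solution. The passage through a Minty solution used in [13,15] therefore cannot prove Theorem 3.1.

We turn to (SIVIP). Let $Y$ be a Banach space, and give $X$ its norm topology. Call $(T,f)$ *admissible for $C_0$* if $T:C\times C\to2^X$ has nonempty compact values and the following conditions hold:

(i) $f$ is continuous, $f(x,u,u)=0$, and $f(x,\cdot,u)$ is convex for all $x\in X$, $u\in C$.

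(ii) For $u\in C$ and $v\in C_0$, $\ \sup f(T(u,u),v,u)\ge0$ implies $\sup f(T(v,u),v,u)\ge0$.

(iii) $T(v,\cdot)$ is upper semicontinuous for each $v\in C_0$, and $T(\cdot,u)$ is upper semicontinuous on segments for each $u\in C$.

These are the assumptions of [13, Corollary 3.1] on a compact set, with segment-density omitted.

**Theorem 5.2.** *Let $Y$ be a separable Banach space.*

(a) (SIVIP) *is solvable for all pairs admissible for $C_0$ if and only if $C_0$ is radially dense.*

(b) *It is solvable for all such pairs with $T$ single-valued if and only if $C_0$ is determining.*

*In both statements, necessity already holds for $f(x,v,u)=\langle x,v-u\rangle$.*

**Proof.** Sufficiency is an adaptation of the argument in [13]. Put $h(v,u)=\max f(T(v,u),v,u)$. By Lemma 2.1, the sets $M(v)=\{u\in C:h(v,u)\ge0\}$, $v\in C_0$, are closed. Let $u$ be a convex combination of $v_1,\dots,v_n\in C_0$, and let $x\in T(u,u)$. By (i), $f(x,v_i,u)\ge0$ for some $i$, and then $u\in M(v_i)$ by (ii). Theorem 2.1 gives $\bar u$ with $h(\cdot,\bar u)\ge0$ on $C_0$.

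The function $h(\cdot,\bar u)$ is upper semicontinuous on segments, and it is continuous on segments if $T$ is single-valued. As in Theorem 5.1, it is nonnegative on all of $C$. Given $v\in C$ and $t\in(0,1)$, put $v_t=\bar u+t(v-\bar u)$. Some $x\in T(v_t,\bar u)$ satisfies
$$0\le f(x,v_t,\bar u)\le t f(x,v,\bar u).$$
Thus $\max f(T(v_t,\bar u),v,\bar u)\ge0$. Letting $t\to0$ and using Lemma 2.1, we see that $\bar u$ solves (SIVIP).

For necessity, let $f(x,v,u)=\langle x,v-u\rangle$, and take $W$ and $\varphi$ as in the proof of Theorem 5.1. Fix $u_0\in W$, and in case (b) normalize $\varphi(u_0)=1$. Choose $b\in X$ that is not minimal over $C$ at $u_0$. Let $(a_n)$ be a sequence of unit functionals separating the points of $Y$, and put
$$B(u)=\sum_n2^{-n}\langle a_n,u-u_0\rangle a_n .$$
The series converges uniformly on $C$, so $B$ is weak-to-norm continuous there. Moreover, $B(u_0)=0$, and $\langle B(u),u_0-u\rangle<0$ for $u\ne u_0$.

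Define $T(v,u)=\{B(u)\}$ for $u\ne u_0$. In case (a), put
$$T(v,u_0)=\begin{cases}\{b\}&\text{if }v\in W,\\ [0,b]&\text{if }v\notin W,\end{cases}$$
and in case (b), put $T(v,u_0)=\{\varphi(v)b\}$.

In both cases $T(\cdot,u)$ is upper semicontinuous on segments. For $v\in C_0$ we have $0=B(u_0)\in T(v,u_0)$. This gives the upper semicontinuity of $T(v,\cdot)$, and also (ii) for $u=u_0$. For $u\neq u_0$, (ii) is trivial. Hence the pair is admissible. No $u\ne u_0$ is a solution, by the choice of $B$. Neither is $u_0$, since $T(u_0,u_0)=\{b\}$. □

For a multivalued map of one variable, condition (ii) is weaker than pseudomonotonicity in the sense of Definition 2.1, because its conclusion involves a supremum where the latter has an infimum. Our last example shows that Theorem 3.1 fails under this weaker condition, even in the plane.

**Example 5.1.** Denote the points of $\mathbb R^2$ by $(s,t)$. Let
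$$a_1=(1,-1),\qquad a_2=(-1,-1),\qquad a_3=(0,1),$$
and consider the triangle
$$C=\{s-t\ge-\tfrac3{16},\ \ -s-t\ge-\tfrac5{16},\ \ t\ge-1\},$$
whose top vertex is $(\frac1{16},\frac14)$. Put
$$P_1=\{s\ge2t_+^2\},\qquad P_2=\{s\le t_+^2/2\},\qquad P_3=\{t>0,\ t^2/2\le s\le2t^2\},$$
$$\Omega_1=\{t>0,\ s<t^2\},\qquad\Omega_2=\{t>0,\ s>t^2\},\qquad\Omega_3=\{t<0\}.$$
The sets $P_j$ cover the plane and have no common point, and $P_j\cap\Omega_j=\emptyset$. Each $P_j$ meets every line in a closed set. For $P_3$ this holds because a line through the origin misses $P_3$ near the origin.

Let $C_0\subseteq\operatorname{int}C\cap\bigcup_j\Omega_j$ be dense in $C$, with no three collinear points. Define
$$Q_j=P_j\cup(C_0\setminus\Omega_j),\qquad T(u)=\operatorname{co}\{a_j:u\in Q_j\}.$$
The sets $Q_j$ also meet lines in closed sets, have no common point, and satisfy $Q_j\cap\Omega_j=\emptyset$. In particular, $T$ is upper semicontinuous on segments.

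We verify condition (ii). Let $v=(s,t)\in C_0\cap\Omega_i$, so that $T(v)=\operatorname{co}\{a_j:j\ne i\}$. Suppose that $u=v+(\sigma,\tau)\in C$ and $\sup\langle T(v),v-u\rangle<0$. For $i=1,2,3$, respectively, this means
$$0<\tau<-\sigma,\qquad 0<\tau<\sigma,\qquad \tau<-|\sigma| .$$
In each case $u\in\Omega_i$. For $i=2$ this follows from $(t+\tau)^2-t^2\le\tau/2<\sigma$, since $t<t+\tau\le\frac14$. Hence $T(u)\subseteq T(v)$, and $\sup\langle T(u),v-u\rangle<0$, as required.

It remains to show that there is no solution. The edge of $C$ on which $a_j$ is minimal does not meet $Q_j$. This is clear for $j=3$. For $j=2$, the points of the edge have $s\ge\frac1{16}>t_+^2/2$. For $j=1$, they have either $s<0$, or $t\ge\frac3{16}$ and $s\le\frac1{16}<2t^2$.

Now any $u\in C$ belongs to at most two of the sets $Q_j$, and the corresponding functionals $a_j$ are simultaneously minimal at a vertex $w$ of $C$. None of them is minimal at $u$, so $\sup\langle T(u),w-u\rangle<0$. Thus (SVIP) has no solution, although $C_0$ is homothetically dense.

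## References

[1] D. Aussel, N. Hadjisavvas, On quasimonotone variational inequalities, J. Optim. Theory Appl. 121 (2004) 445–450.

[2] C. Berge, Topological Spaces, Oliver and Boyd, Edinburgh, 1963.

[3] M. Bianchi, R. Pini, Coercivity conditions for equilibrium problems, J. Optim. Theory Appl. 124 (2005) 79–92.

[4] E. Bishop, R.R. Phelps, The support functionals of a convex set, in: Convexity, Proc. Sympos. Pure Math., vol. 7, Amer. Math. Soc., Providence, 1963, pp. 27–35.

[5] M. Castellani, M. Giuli, Refinements of existence results for relaxed quasimonotone equilibrium problems, J. Global Optim. 57 (2013) 1213–1227.

[6] K. Fan, A generalization of Tychonoff's fixed point theorem, Math. Ann. 142 (1961) 305–310.

[7] N. Hadjisavvas, S. Schaible, Quasimonotone variational inequalities in Banach spaces, J. Optim. Theory Appl. 90 (1996) 95–111.

[8] L. Halbeisen, N. Hungerbühler, The cardinality of Hamel bases of Banach spaces, East-West J. Math. 2 (2000) 153–159.

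[9] S. Jafari, A.P. Farajzadeh, S. Moradi, Locally densely defined equilibrium problems, J. Optim. Theory Appl. 170 (2016) 804–817.

[10] G. Kassay, J. Kolumbán, Variational inequalities given by semi-pseudomonotone mappings, Nonlinear Anal. Forum 5 (2000) 35–50.

[11] S. László, A. Viorel, Densely defined equilibrium problems, J. Optim. Theory Appl. 166 (2015) 52–75; arXiv:1405.2327.

[12] S. László, A. Viorel, Generalized monotone operators on dense sets, Numer. Funct. Anal. Optim. 36 (2015) 901–929; arXiv:1310.4453.

[13] L.J. Lin, M.F. Yang, Q.H. Ansari, G. Kassay, Existence results for Stampacchia and Minty type implicit variational inequalities with multivalued maps, Nonlinear Anal. 61 (2005) 1–19.

[14] J. Lindenstrauss, On nonseparable reflexive Banach spaces, Bull. Amer. Math. Soc. 72 (1966) 967–970.

[15] D.T. Luc, Existence results for densely pseudomonotone variational inequalities, J. Math. Anal. Appl. 254 (2001) 291–308.

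[16] W. Sierpiński, Sur une propriété de fonctions de deux variables réelles, continues par rapport à chacune de variables, Publ. Math. Univ. Belgrade 1 (1932) 125–128.
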